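# Exact Exponential Rates for Auxiliary Likelihood-Based Approximate Bayesian Computation in State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate at which approximate Bayesian computation (ABC) discards false parameter values is determined for state space models, when the summary is the maximizer or the score of an auxiliary likelihood. Martin *et al.* (2019) proved that the ABC posterior mass outside a neighbourhood of the truth vanishes in probability. They assumed a deviation inequality for the summary and a related lower bound on the tolerance. We show that this mass decays exponentially, almost surely, and identify the exponent as a constrained minimum of a relative entropy rate. For smooth auxiliary models the exponent is exact at every tolerance that vanishes subexponentially. No deviation inequality for the summary is assumed. The result holds for the original algorithm under an exponential moment condition. If outlying simulated paths are screened out, neither exponential moments nor mixing rates are needed. All hypotheses, including identification, are verified for the square root and $\alpha$-stable stochastic volatility models with a linear Gaussian auxiliary model.

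## 1 Introduction

In approximate Bayesian computation (ABC), a parameter drawn from the prior is kept when the data it generates resemble the observed sample. Resemblance can be measured through a tractable auxiliary model, as in indirect inference (Gouriéroux *et al.*, 1993; Drovandi *et al.*, 2011). Martin *et al.* (2019) justified this practice for state space models (SSMs). Their Theorem 1 states that the ABC posterior mass of $A_\delta=\{\phi:\|\phi-\phi_0\|>\delta\}$ is $o_P(1)$ as the sample size $T$ grows, where $\phi_0$ is the true parameter.

The central hypothesis of that theorem, labelled (I3), concerns the $d$-dimensional auxiliary maximum likelihood estimator (MLE) $\widehat\beta$ and its limit $b(\phi)$. It requires
$$P_\phi(\|\widehat\beta-b(\phi)\|>u)\le C(\phi)(uv_T)^{-\kappa},$$
and the tolerance must then satisfy $\varepsilon_T^{d+\kappa}v_T^\kappa\to\infty$. Their Theorem 2 is the analogue for the auxiliary score. The authors regard analytical verification of (I3), and of identification, as generally out of reach.

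Hypotheses on the concentration of the summary also underlie the general theories of Frazier *et al.* (2018), Li and Fearnhead (2018), Lawless *et al.* (2023) and Nguyen (2026). These give contraction rates and, in the first three cases, limiting shapes. Exponential deviation bounds can be used in such arguments, but they are an input, and they yield only upper bounds on the mass of $A_\delta$. Primitive conditions are available for other summaries: see Legramanti *et al.* (2025) on integral probability semimetrics, and Wieck-Sosa and Shalizi (2026) on averages of bounded random features.

This paper replaces $o_P(1)$ by an almost sure large deviation principle,
$$\text{ABC posterior mass of }A\ \approx\ \exp\{-T\inf_{\phi\in A}J(\phi)\},$$
where $J(\phi)$ is the least entropy cost of making the model at $\phi$ reproduce the observed summary. Condition (I3) is removed, and the auxiliary criterion needs a unique maximizer only under $\phi_0$. For smooth auxiliary models, the tolerance need only satisfy $\varepsilon_T\to0$ and $\ln\varepsilon_T=o(T)$. In exchange we impose qualitative conditions on the true densities, together with either an exponential moment condition or a one-sided screen on simulated paths. An example shows that the exponential rate can fail when both are absent.

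Large deviation results are known for exact and generalized posteriors (Ganesh and O'Connell, 1999; Shalizi, 2009; Su and Mukherjee, 2021). They are also known for estimators (Kester and Kallenberg, 1986; Hu and Wu, 2011, for hidden Markov models). Viscardi *et al.* (2021) use Sanov's theorem to weight ABC draws for discrete data. To our knowledge, no such principle is known for auxiliary likelihood-based ABC. It would not follow from one for $\widehat\beta$, because the acceptance region is random and may be far smaller than the sampling error.

Section 2 describes the algorithm and Section 3 states the results. Section 4 treats volatility models, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 ABC in state space models

### 2.1 The true and auxiliary models

Observations take values in an open interval $Y$, with Lebesgue measure. States take values in a locally compact subset $X$ of a Euclidean space, with a Radon reference measure. Under $\phi$, the state and observation $\xi_t=(x_t,z_t)$ form a Markov chain with transition density
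$$p_\phi(\xi,\xi')=p(x'|x,\phi)\,p(z'|x',\phi)$$
and stationary law $P_\phi$. The prior $\Pi$ has compact Euclidean support $\Phi$. The data $\mathbf y=(y_1,\dots,y_T)$ are observations from $P_0=P_{\phi_0}$, with $\phi_0\in\Phi$.

The auxiliary SSM has its own state space, of the same kind as $X$. It has transition density $q_\beta$, measurement density $g_\beta$ and initial law $\chi$, where $\beta$ lies in a compact set $\mathcal B\subset\mathbb R^d$. We do not require $g_\beta$ to integrate to one over $Y$. Put
$$\mathcal L_yu(x)=\int q_\beta(x,x')g_\beta(y,x')u(x')\,dx',\qquad L_a(\mathbf z;\beta)=\ln\int\mathcal L_{z_1}\cdots\mathcal L_{z_T}1\,d\chi .$$
For a string $\mathbf z$ of any length $T$, let $F(\mathbf z;\beta)=L_a(\mathbf z;\beta)/T$, and let $\widehat\beta(\mathbf z)$ be any measurable maximizer.

### 2.2 Auxiliary likelihood-based ABC: The selection rule

For a fixed norm, the *MLE distance* and the *score distance* are
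$$\operatorname{dist}(\mathbf z)=\|\widehat\beta(\mathbf z)-\widehat\beta(\mathbf y)\|\qquad\text{and}\qquad\operatorname{dist}(\mathbf z)=\|\nabla F(\mathbf z;\widehat\beta(\mathbf y))\|,$$
respectively. Gradients are always taken in $\beta$.

Fix a continuous function $\Psi:Y\to[1,\infty)$ with compact sublevel sets, and write $\bar\Psi(\mathbf z)=T^{-1}\sum_t\Psi(z_t)$. For a level $M\le\infty$, a simulated path is accepted on the event
$$E_T=\{\operatorname{dist}(\mathbf z)\le\varepsilon_T,\ \bar\Psi(\mathbf z)\le M\}.$$
The choice $M=\infty$ is the algorithm of Martin *et al.* (2019). For finite $M$ we call the algorithm *screened*. With $\mathbf y$ held fixed, define
$$\alpha_T(A)=\int_AP_\phi(E_T)\,\Pi(d\phi),\qquad\alpha_T=\alpha_T(\Phi),\qquad\Pi_T(A)=\alpha_T(A)/\alpha_T .$$
Thus $\alpha_T$ is the acceptance probability and $\Pi_T$ is the ABC posterior.

## 3 Auxiliary likelihood-based ABC in SSMs: Exponential theory

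### 3.1 Assumptions and the limiting criterion

For a stationary law $R$, we write $R\Psi=\mathbb E_R\Psi(z_1)$, and similarly $Rf$ for other functions.

**Assumption S** (true model):

**(S1)** The densities $p(x'|x,\phi)$ and $p(y|x,\phi)$ are positive and jointly continuous, and a stationary law exists for each $\phi$.

**(S2)** For every compact $K\subset Y$ and $u>0$ there is a compact $C\subset X$ such that $\int_Kp(y|x,\phi)\,dy\le u$ for all $x\notin C$ and $\phi\in\Phi$.

**(S3)** The map $\phi\mapsto P_\phi\Psi$ is finite and continuous.

**Assumption B** (auxiliary model):

**(B1)** The functions $q_\beta(x,x')$ and $g_\beta(y,x)$ are positive and jointly continuous, and $q$ is bounded.

**(B2)** For every compact $K\subset Y$, $\sup_{\beta\in\mathcal B,\,y\in K}g_\beta(y,x)\to0$ as $x$ leaves all compact sets.

**(B3)** There is a compact set $D$ of positive reference measure, with $\chi(D)>0$, such that
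$$V_0(y):=\ln^+\sup_{\beta,x}g_\beta(y,x)+\ln^-\inf_{\beta,\,x\in D}g_\beta(y,x)=o(\Psi(y))\quad\text{as }\Psi(y)\to\infty .$$

**Remark 1:** Positivity makes $P_\phi$ unique and ergodic, but no rate of mixing is assumed. Condition (S2) says that extreme states tend to produce extreme observations; it is void if $X$ is compact. Assumption B is a version of conditions (A3)–(A4) of Martin *et al.* (2019), which derive from Douc and Moulines (2012). We state the limit in (B2) uniformly in $\beta$, and ask for integrability of a function slightly larger than $V_0$.

**Lemma 1.** *Assumption B implies the following property.*

**(L)** *For each $\eta>0$ there are an integer $m$, a constant $C$ and a bounded continuous $f:Y^m\times\mathcal B\to\mathbb R$ such that, for all $T$, $\mathbf z\in Y^T$ and $\beta\in\mathcal B$,*
$$\Big|L_a(\mathbf z;\beta)-\sum_{t=0}^{T-m}f(z_{t+1:t+m};\beta)\Big|\le\eta\sum_{t=1}^T\Psi(z_t)+C .$$

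This is a weighted form of asymptotic additivity (cf. Feng and Huang, 2010). We use Assumption B only through (L), so the theorems apply to any continuous criterion $L_a$ with this property. Three consequences follow by approximating with $f$ and letting $\eta\to0$.

**(L1)** If $R$ is stationary and $R\Psi<\infty$, then $\Lambda_R(\beta)=\lim_T\mathbb E_RF(z_{1:T};\beta)$ exists, and $|\Lambda_R-Rf|\le\eta R\Psi$. It is continuous in $\beta$ and affine in $R$. If $R_k\to R$ weakly and $\sup_kR_k\Psi<\infty$, then $\Lambda_{R_k}\to\Lambda_R$ uniformly.

**(L2)** If $R$ is also ergodic, then $F(z_{1:T};\cdot)\to\Lambda_R$ uniformly, $R$-almost surely.

**(L3)** If a string of length $T$ with bounded $\bar\Psi$ is cut into a bounded number of pieces, then $L_a$ equals the sum of its values on the pieces, up to a uniform error $o(T)$.

**Assumption U:** The function $\Lambda_0=\Lambda_{P_0}$ has a unique maximizer $\beta_0$.

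By (L2), $\widehat\beta(\mathbf y)\to\beta_0$ almost surely.

### 3.2 Exponential consistency of auxiliary likelihood-based ABC

Intuitively, a false $\phi$ is accepted when its simulated path imitates another stationary process whose summary is $\beta_0$. The exponent should be the cost of the cheapest imitation.

For a law $\nu$ of $(\xi_0,\dots,\xi_m)$ with first marginal $\nu_0$, let
$$H_m(\nu|\phi)=\mathrm{KL}(\nu\,\|\,\nu_0\otimes p_\phi^m),$$
where $p_\phi^m(\xi,\cdot)$ is the joint law of the next $m$ steps from $\xi$. For stationary $R$, apply this to $m+1$ consecutive coordinates and set
$$h(R|\phi)=\sup_mH_m(R|\phi)/m .$$
This is the entropy rate of Donsker and Varadhan (1983).

A stationary law $R$ with $R\Psi<\infty$ *matches* for the MLE distance if $\beta_0$ maximizes $\Lambda_R$. It matches for the score distance if $\nabla\Lambda_R(\beta_0)=0$. Define
$$J(\phi)=J_M(\phi)=\inf\{h(R|\phi):R\text{ matches},\ R\Psi\le M\},$$
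$$\Phi_0=\{\phi:P_\phi\text{ matches},\ P_\phi\Psi\le M\}.$$
The identification conditions of Martin *et al.* (2019) imply $\Phi_0=\{\phi_0\}$.

The level $M$ is *admissible* if $P_0\Psi<M<\infty$, or if $M=\infty$ and, for some $\lambda,c>0$ and all $T$,
$$\sup_{\phi\in\Phi}\mathbb E_\phi\exp\Big\{\lambda\sum_{t=1}^T\Psi(z_t)\Big\}\le e^{cT}.\tag{1}$$
Any finite $M>\sup_\phi P_\phi\Psi$ is admissible, so choosing $M$ requires no knowledge of $\phi_0$.

**Theorem 1.** *Let Assumptions S and U and property (L) hold, let $M$ be admissible, and use the MLE distance. Then $J$ is lower semicontinuous and vanishes exactly on $\Phi_0$. With probability one, the following hold simultaneously for all sequences $\varepsilon_T\to0$.*

*(i) If $\ln\alpha_T=o(T)$, then*
$$\limsup_TT^{-1}\ln\Pi_T(A)\le-\inf_AJ\qquad\text{for all closed }A\subset\Phi.\tag{2}$$
*In particular, if $\Phi_0=\{\phi_0\}$, then $\Pi_T(A_\delta)$ tends to zero exponentially fast for every $\delta>0$.*

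*(ii) The condition $\ln\alpha_T=o(T)$ holds whenever $\ln\varepsilon_T=o(T)$, provided that for some $r>0$,*
$$\mathbb E_{\phi_0}\sup_{\|\phi-\phi_0\|\le r}\ln^+\frac{p_{\phi_0}(\xi_1,\xi_2)}{p_\phi(\xi_1,\xi_2)}<\infty.\tag{3}$$

*(iii) There is a sequence $\varepsilon_T^*\to0$, possibly depending on the data, such that $\varepsilon_T\ge\varepsilon_T^*$ implies both $\ln\alpha_T=o(T)$ and*
$$\liminf_TT^{-1}\ln\Pi_T(A)\ge-\inf_AJ\qquad\text{for all relatively open }A\subset\Phi.\tag{4}$$

The condition in (i) says that the expected number of simulations per accepted draw is subexponential. Part (iii) shows that $J$ cannot be improved, and that identification is necessary for the exponential conclusion of (i).

**Remark 2:** Admissibility cannot be dropped. Let $z_t=x_t+\phi\zeta_t$, with all terms independent, $x_t\sim N(0,1)$, and $\zeta_t$ a Student $t_5$ variable scaled to unit variance. Take a uniform prior on $[1,3]$ and $\phi_0=2$. Let the auxiliary model replace $\phi\zeta_t$ by Gaussian noise of variance $\beta\in[1/2,10]$, so that $\widehat\beta$ is $T^{-1}\sum z_t^2-1$, truncated to this interval. Assumptions S, B and U hold with $\Psi(y)=1+|y|^3$, and $\Phi_0=\{2\}$.

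Now let $M=\infty$ and $\phi\le3/2$. For typical $z_{1:T-1}$, the path is accepted if $z_T$ falls in an interval whose length has order $\varepsilon_T\sqrt T$ and whose distance from zero has order $\sqrt T$. The density there has order $T^{-3}$. Hence $\Pi_T([1,3/2])\ge c\,\varepsilon_TT^{-5/2}$ eventually. At polynomial tolerances, screening therefore changes the decay from at best polynomial to exponential.

### 3.3 Small tolerances and score-based ABC

For smooth auxiliary models the exponent is exact throughout the subexponential range.

**Assumption D:**

**(D1)** The set $\mathcal B$ contains a closed ball $\mathcal N$ centred at $\beta_0$. On $\mathcal N$, $F(\mathbf z;\cdot)$ is $C^3$, with derivatives of orders one to three bounded by $C\bar\Psi(\mathbf z)$, for all strings $\mathbf z$.

**(D2)** For every compact $K\subset Y$ there is $C_K$ such that $|F(\mathbf z;\beta)-F(\mathbf z';\beta)|\le C_K\max_t|z_t-z'_t|$ for all $T$, $\beta\in\mathcal B$ and $\mathbf z,\mathbf z'\in K^T$.

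**(D3)** The matrix $\nabla^2\Lambda_0(\beta_0)$ is negative definite, and zero is an interior point of
$$\{\nabla\Lambda_R(\beta_0):R\text{ stationary on }Y^{\mathbb N},\ R\Psi<\infty\}.$$

The laws in (D3) need not belong to the true model, so over-identification is allowed.

**Theorem 2.** *Let Assumptions S, U and D and property (L) hold, let $M$ be admissible, and use either distance. Then $J$ is lower semicontinuous and vanishes exactly on $\Phi_0$. With probability one, both (2) and (4) hold for every sequence with $\varepsilon_T\to0$ and $\ln\varepsilon_T=o(T)$.*

The map $\delta\mapsto\inf_{A_\delta}J$ is monotone. At its continuity points, and so for all but countably many $\delta$,
$$\lim_TT^{-1}\ln\Pi_T(A_\delta)=-\inf_{A_\delta}J .$$
The limit does not depend on the tolerance or the norm, and it depends on the prior only through its support.

In practice the tolerance is chosen as a quantile. The next result covers that rule, and also the unscreened algorithm without (1). Write $\bar P=\int P_\phi\,\Pi(d\phi)$.

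**Corollary 1.** *Assume the conditions of Theorem 1 or Theorem 2. Let $\alpha_T^*\to0$ with $\ln\alpha_T^*=o(T)$, and let $\varepsilon_T$ be the least tolerance for which $\alpha_T\ge\alpha_T^*$. Then, almost surely, $\varepsilon_T\to0$ and (2) holds.*

*If $M=\infty$ and (1) is not assumed, then for every finite $M'$ and closed $A$ disjoint from $\Phi_0$ there is $c>0$ such that, almost surely for large $T$,*
$$\Pi_T(A)\le e^{-cT}+\bar P\{\bar\Psi(z_{1:T})>M'\}/\alpha_T^*.\tag{5}$$

In (5), the role of (I3) is played by the upper tail of one explicit average, at a threshold as large as we please.

**Remark 3:** The exponent gives one way of measuring the approximate sufficiency that Martin *et al.* (2019) discuss informally. Let $K_T(\phi)$ be the Kullback–Leibler divergence between the laws of $\mathbf y$ under $\phi_0$ and $\phi$. Under the conditions of Theorem 2,
$$J^{\rm score}(\phi)\le J^{\rm MLE}(\phi)\le\liminf_TK_T(\phi)/T.\tag{6}$$
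The last quantity governs the exact posterior under the conditions of Shalizi (2009). Thus the score is never better than the MLE on the exponential scale, and neither is better than the full sample.

## 4 Verification of the conditions: Two financial volatility models

### 4.1 Overview

We consider two of the models for returns $r_t$ studied by Martin *et al.* (2019).

*(a) Square root volatility.* Let $r_t=x_t^{1/2}\zeta_t$, with $\zeta_t$ i.i.d. standard normal and
$$dx_t=(\phi_1-\phi_2x_t)\,dt+\phi_3\sqrt{x_t}\,dW_t .$$
Let $\Phi$ be a compact subset of $\{\phi\in(0,\infty)^3:2\phi_1\ge\phi_3^2\}$. We use $y_t=r_t^2\in Y=(0,\infty)$.

*(b) Conditionally $\alpha$-stable returns.* Let $r_t=x_t^{1/\phi_4}\zeta_t$ and $\ln x_t=\phi_2\ln x_{t-1}+\phi_3v_t$, with $v_t$ i.i.d. standard normal. The $\zeta_t$ are i.i.d. stable with index $\phi_4$, skewness $-1$, mean zero and unit scale. Let $\Phi$ be a compact subset of $(0,1)\times(0,\infty)\times(1,2]$, such as the prior support in their empirical study. We use $y_t=\ln r_t^2\in Y=\mathbb R$.

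In both models $(\zeta_t)$ is independent of the volatility.

### 4.2 A linear Gaussian auxiliary model

In the spirit of Harvey *et al.* (1994), take
$$y_t=\beta_1+\tilde x_t+\beta_4\epsilon_t,\qquad\tilde x_t=\beta_2\tilde x_{t-1}+\beta_3e_t,\qquad\tilde x_0=0,\tag{7}$$
with independent standard normal errors. In both models, $y_t$ has the mean and autocovariances of the stationary version of (7) at some value $b(\phi)$. Let $\mathcal B$ be a compact box in $\mathbb R\times(0,1)\times(0,\infty)^2$ whose interior contains $b(\Phi)$.

**Proposition 1.** *Take $\Psi(y)=1+y^3+|\ln y|$ in model (a) and $\Psi(y)=1+|y|^3$ in model (b). For every $\phi_0\in\Phi$, Assumptions S, B, U and D hold, and $\Phi_0=\{\phi_0\}$ for both distances. Hence screened ABC with $M>P_0\Psi$ is exponentially consistent, with the exact exponent of Theorem 2. Unscreened ABC is almost surely consistent under the quantile rule whenever $\alpha_T^*\to0$ and $\alpha_T^*\ge T^{-k}$ for some $k$.*

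### 4.3 A GARCH auxiliary model

GARCH models have no transition density, so Assumption B does not apply to them directly. Consider the Student $t$ criterion
$$L_a(\mathbf y;\beta)=\sum_t\Big\{c(\beta_4)-\tfrac12\ln\sigma_t^2-\tfrac{\beta_4+1}2\ln\Big(1+\frac{y_t}{(\beta_4-2)\sigma_t^2}\Big)\Big\}.$$
Here $c(\beta_4)$ is the log normalizing constant, $\sigma_1^2=\beta_1$, and $\sigma_t^2=\beta_1+\beta_2y_{t-1}+\beta_3\sigma_{t-1}^2$. Let $\mathcal B$ be compact in $(0,\infty)\times[0,\infty)\times[0,1)\times(2,\infty)$.

**Proposition 2.** *In model (a), with this criterion and $\Psi(y)=1+y^{1/4}+|\ln y|$, Assumption S, property (L) and condition (1) hold. Under Assumption U, Theorem 1 therefore applies to the unscreened algorithm.*

## 5 Conclusions and discussion

The consistency of auxiliary likelihood-based ABC can be derived from the structure of the two models, without a hypothesis on the sampling error of the summary. Once outlying simulations are controlled, false parameters are discarded at an exact exponential rate. For smooth auxiliary models, that rate is the same for all subexponentially vanishing tolerances.

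The results concern fixed neighbourhoods, and so complement the local theory of Frazier *et al.* (2018). We have verified uniqueness and identification for the auxiliary model (7), but not for GARCH auxiliary models. The exact subexponential rate of the unscreened algorithm under heavy tails also remains to be found.

## Appendix: Proofs

We use the chain rule, data processing inequality, joint convexity and joint weak lower semicontinuity of KL (Dupuis and Ellis, 1997). Data processing gives, for every event $B$,
$$\nu(B)\ln\{1/\mu(B)\}\le\mathrm{KL}(\nu\|\mu)+\ln2.\tag{8}$$

Write $\beta_T=\widehat\beta(\mathbf y)$. Except in Theorem 1(ii), the only property of the data used is $\beta_T\to\beta_0$. Since all norms are equivalent, we work with the Euclidean one.

Under (D1), the functions $F(\mathbf z;\cdot)$, their expectations and the limits $\Lambda_R$ lie in a compact subset of $C^2(\mathcal N)$ when the corresponding means of $\Psi$ are bounded. This follows from the Arzelà–Ascoli theorem. On such a set, closeness in supremum norm implies closeness of the first two derivatives. We refer to this as *interpolation*.

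### A.1 Proof of Lemma 1

The use of subadditivity for hidden Markov likelihoods goes back to Leroux (1992). Let
$$c_D=\inf_{\beta,\,x\in D}\int_Dq_\beta(x,x')\,dx'>0,\qquad V=V_0-\ln c_D .$$
Then $V$ is bounded on compact sets and $V=o(\Psi)$. Also $g_\beta(y,\cdot)\le e^{V(y)}$ and $\mathcal L_y1_D\ge e^{-V(y)}1_D$. For a string of length $n$, put
$$\overline L=\ln\sup_x\mathcal L_{z_1}\cdots\mathcal L_{z_n}1(x),\qquad\underline L=\ln\inf_{x\in D}\mathcal L_{z_1}\cdots\mathcal L_{z_n}1_D(x).$$
Under concatenation, $\overline L$ is subadditive and $\underline L$ is superadditive. Moreover,
$$-\sum_jV(z_j)\le\underline L\le\overline L\le\sum_jV(z_j),\qquad\underline L+\ln\chi(D)\le L_a\le\overline L.\tag{9}$$

Choose a compact $K$ with $V\le\eta\Psi$ off $K$, and let $v=\sup_KV$. Choose a compact $C\supset D$ with $g_\beta(y,x)\le e^{-v}$ for $y\in K$, $x\notin C$. Then, for every $y$,
$$g_\beta(y,x)\le e^{-V(y)+2\eta\Psi(y)}\quad(x\notin C),\qquad g_\beta(y,x)\le e^{-V(y)+2\eta\Psi(y)+2v}\quad(\text{all }x).$$

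Classify the state paths $x_{1:n}$ by the first and last times $s\le t$ in $\{1,\dots,n-1\}$ at which they visit $C$. Put
$$I_{st}=\exp\Big\{-\sum_{j\notin[s,t]}V(z_j)\Big\}\int_Cg_\beta(z_s,x)\,\mathcal L_{z_{s+1}}\cdots\mathcal L_{z_t}1_C(x)\,dx .$$
From any starting point, the class $(s,t)$ contributes at most $(\sup q)\,I_{st}\exp\{2\eta\sum\Psi+2v\}$ to $\mathcal L_{z_1}\cdots\mathcal L_{z_n}1$.

On the other hand, consider paths that lie in $C$ at times $s,t$ and stay in $D$ before $s$ and after $t$. They show that $e^{\underline L}\ge q_C^2|D|\,I_{st}$, where $q_C>0$ is the minimum of $q$ over $C\times C\times\mathcal B$ and $|D|$ is the measure of $D$. The paths with no visit contribute at most $e^{\underline L}\exp\{2\eta\sum\Psi+2v\}$, by (9). There are at most $n^2$ classes, so
$$\overline L-\underline L\le2\eta\sum_j\Psi(z_j)+2\ln n+C_\eta.\tag{10}$$

Now cut a string of length $T\ge2m$ into blocks of length $m$, at any of the $m$ offsets, leaving two shorter remainders. By (9), (10) and sub- and superadditivity,
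$$\Big|L_a(\mathbf z)-\sum_{\rm blocks}L_a({\rm block})\Big|\le2\eta\sum_t\Psi(z_t)+\frac Tm(2\ln m+C'_\eta)+2mv+|\ln\chi(D)| .$$
Choose $m$ so that the middle term is at most $\eta T$, and average over the offsets. Since $\Psi\ge1$, this gives the inequality in (L) with accuracy $3\eta$ and $f=L_a/m$.

This $f$ is continuous, by Scheffé's lemma and the boundedness of $g$ for $y$ in compact sets. By (9), truncating it at $\pm(v+|\ln\chi(D)|)$ costs at most a further $\eta\sum\Psi$. Strings with $T<2m$ are covered by (9). As $\eta$ is arbitrary, (L) follows. ∎

### A.2 The upper bound

**Lemma 2.** *Let $M<\infty$, and assume (D1) if the score distance is used.*

*(a) Suppose $\phi_k\to\phi$, $R_k\Psi\le M$ and $h(R_k|\phi_k)\le a<\infty$. Then a subsequence of $(R_k)$ converges weakly to a stationary $R$ with $R\Psi\le M$ and $h(R|\phi)\le a$. If every $R_k$ matches, so does $R$. The function $J_M$ is lower semicontinuous, with zero set $\Phi_0$.*

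*(b) If $\varepsilon_T\to0$ and $A$ is closed, then $\limsup_TT^{-1}\ln\sup_{\phi\in A}P_\phi(E_T)\le-\inf_AJ_M$.*

*Proof.* By Scheffé's lemma, $(\xi,\phi)\mapsto p_\phi^m(\xi,\cdot)$ is continuous in total variation. Hence $H_m(\nu|\phi)$ is jointly lower semicontinuous. It is also convex in $\nu$.

For a law $\nu$ of $(\xi_0,\xi_1)$, and $K,C$ and $u<1$ as in (S2), Markov's inequality and (8) give
$$\nu(\xi_1\notin C\times K)\le\frac{\mathbb E_\nu\Psi(z_1)}{\inf_{K^c}\Psi}+\frac{H_1(\nu|\phi)+\ln2}{\ln(1/u)}.\tag{11}$$

(a) Inequality (11) gives tightness, and the two bounds pass to the limit by lower semicontinuity. Matching is preserved by (L1), with interpolation for the score. Thus $J_M$ is lower semicontinuous, and its infimum is attained when finite. Finally, $h(R|\phi)=0$ means that $R$ is a stationary Markov chain with kernel $p_\phi$, that is, $R=P_\phi$.

(b) We use the conditioning argument of Csiszár (1984). By compactness, it suffices to consider a subsequence along which $\phi_T\to\phi$ and $-T^{-1}\ln P_{\phi_T}(E_T)\to a<\infty$, and to prove $J_M(\phi)\le a$.

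Let $Q_T$ be the law of $\xi_{1:T}$ under $P_{\phi_T}(\cdot|E_T)$. Its divergence from the unconditioned law is $Ta+o(T)$. Let $\nu_{T,m}$ be the average over $1\le t\le T-m$ of the laws of $\xi_{t:t+m}$ under $Q_T$. Apply the chain rule along each residue class of $t$ modulo $m$, and then convexity. This gives
$$H_m(\nu_{T,m}|\phi_T)\le\frac m{T-m}\{Ta+o(T)\}.$$

By (11), the second marginals of $\nu_{T,1}$ are tight. Every one-coordinate marginal of $\nu_{T,m}$ differs from these by $O(m/T)$ in total variation. Along a further subsequence, therefore, the $\nu_{T,m}$ converge for all $m$ to the marginals of a stationary law $R$, with $R\Psi\le M$ and $h(R|\phi)\le a$. It remains to show that $R$ matches.

For the MLE distance, take $f$ from (L) and put $f_r=\sup_{\|\beta'-\beta_0\|\le r}f(\cdot;\beta')$, which is bounded and continuous. On $E_T$, for large $T$, we have $\|\widehat\beta(\mathbf z)-\beta_0\|\le r$. So for each $\beta$,
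$$T^{-1}\sum_tf(z_{t+1:t+m};\beta)\le T^{-1}\sum_tf_r(z_{t+1:t+m})+2\eta M+o(1).$$
Take $Q_T$-expectations, and let $T\to\infty$ and then $r\to0$. We obtain $\Lambda_R(\beta)\le\Lambda_R(\beta_0)+4\eta M$ for every $\eta$, so $R$ matches.

For the score distance, (L) shows that $\mathbb E_{Q_T}F\to\Lambda_R$ uniformly. The gradient of $\mathbb E_{Q_T}F$ at $\beta_T$ has norm at most $\varepsilon_T$. Interpolation gives $\nabla\Lambda_R(\beta_0)=0$. ∎

### A.3 Construction of accepted paths

For the lower bounds we build paths in two parts. A long first part imitates a matching law $R$. A short second part brings the summary into the acceptance region.

**Lemma 3.** *Let $R\Psi<\infty$ and $h=h(R|\phi_1)<\infty$. Let $A\ni\phi_1$ be open and $\eta>0$. There is a compact $K\subset X\times Y$ such that the events*
$$\Gamma_n=\{\xi_{1:n}\in K^n,\ \|F(z_{1:n};\cdot)-\Lambda_R\|_\infty\le\eta,\ |\bar\Psi(z_{1:n})-R\Psi|\le\eta\}$$
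*satisfy $\int_AP_\phi(\Gamma_n)\,\Pi(d\phi)\ge e^{-n(h+\eta)}$ for large $n$.*

*Proof.* By (L), it suffices to keep the averages of $\Psi$ and of one bounded continuous $f$ within $\eta/2$ of $R\Psi$ and $Rf$, uniformly in $\beta$. Let $m_0$ be the window length of $f$.

Take $\theta>0$ small, and a compact $K_0$ of positive measure with $R(\xi_0\notin K_0)<\theta/4$. Then take $m$ large, and a compact $K\supset K_0$ such that
$$B=\{\xi_0,\xi_1,\xi_m\in K_0,\ \xi_{0:m}\in K^{m+1}\}$$
has $R(B)\ge1-\theta$. Let $\nu$ be the law of $\xi_{1:m}$ under $R(\cdot|B)$. Let $\mu$ be the marginal on $\xi_{1:m}$ of the restriction to $B$ of $R_0\otimes p_{\phi_1}^m$, where $R_0$ is the law of $\xi_0$. Splitting $H_m(R|\phi_1)$ over $B$ and $B^c$, and using data processing, gives
$$\mathrm{KL}(\nu\|\mu)\le(mh+\ln2)/(1-\theta).$$

Let $e^{c_0}$ be the ratio of the maximum to the minimum of $p_{\phi_1}$ on $K_0^2$; it does not depend on $m$. On a neighbourhood $A'\subset A$ of $\phi_1$, we have $|\ln(p_\phi/p_{\phi_1})|\le1/m$ on $K^2$. Hence
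$$p_\phi^m(\xi,\cdot)\ge e^{-c_0-1}\mu\qquad(\xi\in K_0,\ \phi\in A').\tag{12}$$

Concatenate $k$ independent blocks with law $\nu$. By the law of large numbers, the average of $f$ converges, uniformly in $\beta$, to within $2\|f\|_\infty(\theta+m_0/m)$ of $Rf$. The average of $\Psi$ converges to $\mathbb E_R\{\bar\Psi(z_{1:m})|B\}$. This tends to $R\Psi$ as $\theta\to0$, uniformly in $m$, since the averages $\bar\Psi(z_{1:m})$ are uniformly integrable under $R$.

For small $\theta$ and large $m$, both averages are therefore within $\eta/3$ of their targets with probability tending to one. With probability tending to one we also have $\ln(d\nu^{\otimes k}/d\mu^{\otimes k})\le k\{\mathrm{KL}(\nu\|\mu)+1\}$. So the strings with the required averages have $\mu^{\otimes k}$-measure at least $\frac12e^{-k\{\mathrm{KL}(\nu\|\mu)+1\}}$ for large $k$.

Write $n=j+km$ with $1\le j\le m$, and require $\xi_{1:j}\in K_0^j$. The probability of this event, integrated over $A'$, is bounded away from zero. These coordinates change the averages by $O(1/n)$. Apply (12) to the remaining $k$ blocks, each of which ends in $K_0$. The logarithmic cost per time step is at most
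$$m^{-1}\{(mh+\ln2)/(1-\theta)+c_0+2\}+o(1),$$
which is below $h+\eta$ for small $\theta$ and large $m$. ∎

**Lemma 4.** *Let $R$ be stationary on $Y^{\mathbb N}$ with $R\Psi<\infty$, and let $\tau>0$. There are a periodic sequence $\mathbf w$ and constants $\ell,C>0$ with the following property. Any string $\mathbf z$ that is coordinatewise within $\ell$ of $k$ consecutive terms of $\mathbf w$ lies in $Y^k$ and satisfies*
$$\|L_a(\mathbf z;\cdot)-k\Lambda_R\|_\infty\le\tau k+C,\qquad\sum_t\Psi(z_t)\le k(R\Psi+\tau)+C .$$

*Proof.* Take $f$ from (L) with $\eta(2R\Psi+\tau)\le\tau/2$. Concatenate many independent long blocks drawn from $R$, and repeat the result periodically. By the law of large numbers, some realization has period averages of $f$ and $\Psi$ within $\tau/4$ of $Rf$ and $R\Psi$, uniformly in $\beta$. By uniform continuity, sufficiently small perturbations change these averages by at most $\tau/4$. Now apply (L) and (L1). ∎

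To join the two parts, let $K_1\subset Y$ be a compact interval and $n=\lfloor\gamma T\rfloor$, with $0<\gamma<1$. Given $\xi_{T-n}\in K$, the last $n$ observations have density at least $c_Ke^{-c_1n}$ on $K_1^n$, where $c_1\ge0$ depends only on $K_1$. This follows from (S1) by confining the states to a fixed compact set. Lemma 3 then gives, for large $T$,
$$\alpha_T(A)\ge c_Ke^{-T(h+\eta)-c_1n}\inf_{\mathbf u}\operatorname{Leb}\{\mathbf v\in K_1^n:\mathbf{uv}\in E_T\},\tag{13}$$
where $\mathbf u$ ranges over the observation strings arising in $\Gamma_{T-n}$.

### A.4 Proof of Theorem 1

*Part (i) and the properties of $J$.* For finite $M$, these follow from Lemma 2.

Let $M=\infty$. By (1), $P_\phi(\bar\Psi\ge M')\le e^{-T(\lambda M'-c)}$. Apply Lemma 2(b) at level $M'$, use $J_{M'}\ge J_\infty$, and let $M'\to\infty$. This proves Lemma 2(b) for $M=\infty$, and hence (2).

Comparing the same tail bound with Lemma 3 gives $\lambda R\Psi\le c+h(R|\phi)$ whenever $R\Psi<\infty$. Thus $\{J_\infty\le a\}=\{J_{M'}\le a\}$ for $M'=(c+a+1)/\lambda$. The properties of $J_\infty$ now follow from Lemma 2(a).

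*Part (ii).* We use a likelihood ratio argument in the manner of Schwartz (1965). Fix $\eta>0$. By dominated convergence, the expectation in (3) is below $\eta$ for small $r$. Let $Z_T$ be the ratio of the densities of $\xi_{1:T}$ under $P_0$ and $\bar P$. Restricting the prior to the ball of radius $r$ and using the ergodic theorem, we find that $Z_T\le e^{\eta T}$ eventually, almost surely.

Partition $\mathcal B$ into $O(e^{d\eta T})$ cells of diameter at most $e^{-\eta T}$. Call a cell $C$ light if
$$\bar P(\widehat\beta\in C,\ \bar\Psi\le M)<e^{-(d+2)\eta T}.$$
Then
$$P_0(\widehat\beta\text{ lies in a light cell},\ \bar\Psi\le M,\ Z_T\le e^{\eta T})=O(e^{-\eta T}).$$
Also $\bar\Psi(\mathbf y)\le M$ eventually. By the Borel–Cantelli lemma, the cell containing $\beta_T$ is eventually not light. Thus $\alpha_T\ge e^{-(d+2)\eta T}$ once $\varepsilon_T\ge e^{-\eta T}$. Let $\eta\to0$ along a sequence.

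*Part (iii).* Take $\phi_1\in A$ and a matching $R$ with $R\Psi\le M$ and $h=h(R|\phi_1)<\infty$. If $M=\infty$, replace it by a finite level above $R\Psi$ and $P_0\Psi$; this only shrinks $E_T$.

First fix a tolerance $\varepsilon>0$. Choose $\kappa>0$ such that $\Lambda_0(\beta)\le\Lambda_0(\beta_0)-4\kappa$ for $\|\beta-\beta_0\|\ge\varepsilon/2$. Apply Lemma 4 to $P_0$ with $\tau<\min(\kappa,M-P_0\Psi)$. Let $K_1$ contain the closed $\ell$-neighbourhoods of the terms of $\mathbf w$, and let $\mathbf v$ be within $\ell$ of $w_{1:n}$. By (L3),
$$\|F(\mathbf{uv};\cdot)-(1-\gamma)\Lambda_R-\gamma\Lambda_0\|_\infty\le\eta+\gamma\tau+o(1).$$
Since $\beta_0$ maximizes $\Lambda_R$, for $\eta<\gamma\kappa$ and large $T$ every maximizer of $F(\mathbf{uv};\cdot)$ is within $\varepsilon/2$ of $\beta_0$. For small $\eta$, also
$$\bar\Psi(\mathbf{uv})\le(1-\gamma)(M+\eta)+\gamma(P_0\Psi+\tau)+o(1)\le M .$$
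So $\mathbf{uv}\in E_T$, and (13) gives
$$\liminf_TT^{-1}\ln\alpha_T(A)\ge-h-\eta-\gamma(c_1+|\ln2\ell|).\tag{14}$$
Let $\eta\to0$, then $\gamma\to0$, and optimize over $R$ and $\phi_1$. The right side becomes $-\inf_AJ$.

Finally, let $(A_j)$ be a countable base of $\Phi$. Choose $T_k\uparrow\infty$ so that, at tolerance $1/k$,
$$T^{-1}\ln\alpha_T(A_j)\ge-\inf_{A_j}J-1/k\qquad(j\le k,\ T\ge T_k).$$
Set $\varepsilon_T^*=1/k$ for $T_k\le T<T_{k+1}$. Since $\alpha_T(A)$ increases with the tolerance and $\alpha_T\le1$, (4) follows. Since $J(\phi_0)=0$, we also get $\ln\alpha_T=o(T)$. ∎

### A.5 Proof of Theorem 2

The proof of Theorem 1(i), including the properties of $J$, applies to both distances. It therefore suffices to prove (14) at tolerance $\varepsilon_T$, with $c_1$ and $\ell$ independent of $\gamma$ and $\eta$. Taking $A=\Phi$ then gives $\ln\alpha_T=o(T)$, and both bounds follow. Take $\phi_1$, $R$ and a finite $M$ as in the proof of Theorem 1(iii).

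*Step 1: laws that move the score.* By (D3), there are $d+1$ stationary laws whose gradients at $\beta_0$ form a simplex with zero in its interior. Mix each, with the same small weight, into $P_0$, and call the results $R^0,\dots,R^d$. For $a$ in the simplex $\Delta$ of probability vectors, put $\Lambda^a=\sum_ia_i\Lambda_{R^i}$.

Shrink $\mathcal N$, and then take the mixing weight small. By Assumption U and (D3), we obtain $\max_iR^i\Psi<M$ and, for some $\kappa>0$ and all $a$,
$$\nabla^2\Lambda^a\preceq-2\kappa I\ \text{ on }\mathcal N,\qquad\Lambda^a\le\Lambda^a(\beta_0)-2\kappa\ \text{ off }\mathcal N .$$
For some $\rho>0$ there is an affine map $s\mapsto a(s)\in\Delta$, defined for $\|s\|\le2\rho$, with $\nabla\Lambda^{a(s)}(\beta_0)=s$.

*Step 2: a continuous family of strings.* Apply Lemma 4 to each $R^i$, obtaining sequences $\mathbf w^i$ and a common $\ell$. Let $K_1\subset Y$ be a compact interval containing the closed $\ell$-neighbourhoods of all their terms.

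Cut $[0,n]$ into consecutive intervals of lengths $na_0,\dots,na_d$. Let $\lambda_{ti}(a)$ be the length of the intersection of the $i$th interval with $[t-1,t]$, and put
$$w_t(a)=\sum_i\lambda_{ti}(a)w_t^i .$$
Apart from at most $d$ coordinates, $\mathbf w(a)$ consists of successive stretches of $\mathbf w^0,\dots,\mathbf w^d$. Also
$$\max_t|w_t(a)-w_t(a')|\le Cn\|a-a'\|.\tag{15}$$

For $\mathbf e\in[-\ell,\ell]^n$, let $\mathbf v_a=\mathbf w(a)+\mathbf e\in K_1^n$ and $G_a=F(\mathbf v_a;\cdot)$. By Lemma 4 and (L3),
$$\|G_a-\Lambda^a\|_\infty\le\tau+o(1),\qquad\bar\Psi(\mathbf v_a)\le\max_iR^i\Psi+\tau+o(1).$$
Fix $\tau$ small. Then for large $n$, $\bar\Psi(\mathbf v_a)$ stays below a constant smaller than $M$. By interpolation, uniformly in $a$ and $\mathbf e$,
$$\nabla^2G_a\preceq-\kappa I\ \text{ on }\mathcal N,\quad G_a\le G_a(\beta_0)-\kappa\ \text{ off }\mathcal N,\quad\|\nabla G_a(\beta_0)-\nabla\Lambda^a(\beta_0)\|\le\rho.\tag{16}$$
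The constants $\ell$ and $c_1$ are now fixed.

*Step 3: an exact zero of the score.* Fix $\gamma$, and let $\omega>0$ be small relative to it. For $\mathbf u$ as in (13), put $F_a=F(\mathbf u\mathbf v_a;\cdot)$. For small $\eta$ and large $T$, we have $\bar\Psi(\mathbf u\mathbf v_a)\le M$ as before. By (L3) and interpolation, the difference
$$F_a-(1-\gamma)\Lambda_R-\gamma G_a\tag{17}$$
is then at most $\omega$ in absolute value on $\mathcal B$, and its gradient and Hessian have norm at most $\omega$ on $\mathcal N$.

For either distance, $\nabla\Lambda_R(\beta_0)=0$. The Hessians are uniformly bounded and $\beta_T\to\beta_0$, so for large $T$,
$$\|\nabla F_a(\beta_T)-\gamma\nabla G_a(\beta_0)\|\le2\omega.\tag{18}$$
If $2\omega\le\gamma\rho$, then (16) and (18) show that the map $s\mapsto s-\gamma^{-1}\nabla F_{a(s)}(\beta_T)$ sends the ball $\|s\|\le2\rho$ into itself. It is continuous, by (D2) and interpolation. Brouwer's fixed point theorem gives $a^*=a^*(\mathbf u,\mathbf e)$ with
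$$\nabla F_{a^*}(\beta_T)=0 .$$

*Step 4: for the MLE distance, this zero is the global maximizer.* Here $\beta_0$ maximizes $\Lambda_R$, so $\nabla^2\Lambda_R(\beta_0)\preceq0$. Choose a ball in $\mathcal N$, centred at $\beta_0$ and of radius $r\le1$, on which $\nabla^2\Lambda_R\preceq(\gamma\kappa/4)I$. The radius does not depend on $\omega$. If $\omega\le\gamma\kappa/4$, then (16) and (17) give $\nabla^2F_{a^*}\preceq-(\gamma\kappa/2)I$ on this ball.

By (18), $\gamma\|\nabla G_{a^*}(\beta_0)\|\le2\omega$. Together with (16), (17) and $\Lambda_R\le\Lambda_R(\beta_0)$, this gives, outside the ball and for small $\omega$,
$$F_{a^*}(\beta)-F_{a^*}(\beta_0)\le C\omega-\gamma\kappa r^2/2\le-\gamma\kappa r^2/4 .$$
For large $T$, $\beta_T$ is a critical point inside the ball. Since $\mathcal B$ is bounded, there is $c>0$, independent of $T$, $\mathbf u$ and $\mathbf e$, such that
$$F_{a^*}(\beta)\le F_{a^*}(\beta_T)-c\|\beta-\beta_T\|^2\qquad(\beta\in\mathcal B).\tag{19}$$

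*Step 5: the volume of accepted strings.* By (D2) and (15), $\|F_a-F_{a^*}\|_\infty\le CT\|a-a^*\|$. When this is small,
$$\operatorname{dist}(\mathbf u\mathbf v_a)\le C'(T\|a-a^*\|)^{1/2}.$$
For the MLE distance this follows from (19). For the score distance it follows from Taylor's formula applied to $F_a-F_{a^*}$, whose Hessian is bounded.

Thus, for every $\mathbf u$ and $\mathbf e$, the path $\mathbf u\mathbf v_a$ is accepted for a fraction at least $c'(\varepsilon_T^2/T)^d$ of the simplex $\Delta$. For fixed $a$, the map $\mathbf e\mapsto\mathbf v_a$ is a translation. Averaging over $a$ and applying Fubini's theorem gives
$$\operatorname{Leb}\{\mathbf v\in K_1^n:\mathbf{uv}\in E_T\}\ge c'(2\ell)^n(\varepsilon_T^2/T)^d .$$
The last factor is $e^{o(T)}$. Substitution in (13) proves (14). ∎

### A.6 Proofs of Corollary 1 and inequality (6)

Lemma 2(a), with $a=0$ and level $\sup_\phi P_\phi\Psi$, shows that $P_\phi\to P_0$ weakly as $\phi\to\phi_0$. Hence $\Lambda_{P_\phi}\to\Lambda_0$ uniformly.

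Fix $\varepsilon>0$. For $\phi$ near $\phi_0$, we have $P_\phi\Psi<M$, and all maximizers of $\Lambda_{P_\phi}$ are within $\varepsilon/2$ of $\beta_0$. Under (D1), also $\|\nabla\Lambda_{P_\phi}(\beta_0)\|\le\varepsilon/2$. By (L2), and interpolation for the score, $P_\phi(E_T)\to1$ for these $\phi$ at tolerance $\varepsilon$. So the acceptance probability at any fixed tolerance stays away from zero, and the quantile $\varepsilon_T$ tends to zero.

The proof of Theorem 1(i) now gives (2). For (5), split $E_T$ according to whether $\bar\Psi\le M'$. Apply Lemma 2 at level $M'$, noting that $\inf_AJ_{M'}>0$.

The first inequality in (6) holds because an interior maximizer is a critical point. For the second, choose $r_T\to0$ so slowly that $B_T=\{\|\widehat\beta-\beta_0\|\le r_T,\ \bar\Psi\le M\}$ has $P_0(B_T)\to1$. Lemma 2(b) with $\beta_T=\beta_0$, extended to $M=\infty$ in A.4, gives
$$\limsup_TT^{-1}\ln P_\phi(B_T)\le-J^{\rm MLE}(\phi).$$
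Now apply (8). ∎

### A.7 Proof of Proposition 1

*Assumption S.* In (a), take $X=(0,\infty)$. The transition density is a scaled non-central chi-squared density, and the measurement density is a scaled $\chi_1^2$ density. In (b), take $\ln x_t\in\mathbb R$ as the state. Stable densities with index in $(1,2]$ are positive and jointly continuous in the argument and the index (Zolotarev, 1986). This gives (S1).

In both models, $r_t^2$ tends in probability to $0$ or $\infty$ with $x_t$, uniformly in $\phi$. This gives (S2). Every moment of $\Psi(z_1)$ is bounded over $\Phi$, and the marginal law is continuous in $\phi$. This gives (S3).

*Assumptions B, (D1) and (D2).* Assumption B holds with $D=[-1,1]$, since $V_0(y)\le C(1+y^2)$. The covariance matrix in (7) is $\beta_3^2UU'+\beta_4^2I$, where $U_{ij}=\beta_2^{i-j}1_{i\ge j}$. This matrix, its inverse and their derivatives are bounded in operator norm, uniformly in $T$. Hence the derivatives of $L_a$ are $O(T+\sum z_t^2)$, which gives (D1). The same bounds give (D2).

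*The map $b$.* In (a), $y_t=x_t+x_t(\zeta_t^2-1)$, and the second term is white noise uncorrelated with $(x_t)$. The mean is $\phi_1/\phi_2$, the autoregressive coefficient is $e^{-\phi_2}$, and the signal variance is $\phi_3^2\phi_1/(2\phi_2^2)$. These determine $\phi$.

In (b), $b_2=\phi_2$ and $b_3=2\phi_3/\phi_4$. The logarithmic moment formula for stable laws (Zolotarev, 1986) gives
$$b_1=\mathbb E\ln\zeta_t^2=2\gamma_E(\phi_4^{-1}-1)-2\phi_4^{-1}\ln|\cos(\pi\phi_4/2)|,$$
where $\gamma_E$ is Euler's constant. This is strictly decreasing on $(1,2]$. So $b$ is injective in both models.

*Uniqueness and identification.* Put
$$k_\beta(\omega)=1+\beta_2^2-2\beta_2\cos\omega,\qquad s_\beta=\beta_4^2+\beta_3^2/k_\beta .$$
Suppose that $R$ has the mean and autocovariances of the stationary version of (7) at $\beta'$. The limiting Gaussian likelihood is given by Whittle's formula (see Hannan, 1973):
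$$\Lambda_R(\beta)=\text{const}-\frac1{4\pi}\int_{-\pi}^\pi\Big(\ln s_\beta+\frac{s_{\beta'}}{s_\beta}\Big)d\omega-\frac{(\beta_1'-\beta_1)^2}{2s_\beta(0)} .$$
The mean and the autocovariances at lags $0,1,2$ determine $\beta$. Hence $\beta'$ is the unique maximizer, and Assumption U holds with $\beta_0=b(\phi_0)$.

For the score we use an argument of the type given by Åström and Söderström (1974). The derivatives of $s_\beta$ in $\beta_4,\beta_3,\beta_2$ are nonzero multiples of
$$1,\qquad1/k_\beta,\qquad(\cos\omega-\beta_2)/k_\beta^2 .$$
As $0<\beta_2<1$, they form a basis of the functions $N/k_\beta^2$, where $N$ is a polynomial in $\cos\omega$ of degree at most two.

If $\nabla\Lambda_R(\beta_0)=0$, the first coordinate shows that the means agree. The remaining coordinates give
$$\int(s_{\beta'}-s_{\beta_0})\frac N{k_{\beta_0}^2s_{\beta_0}^2}\,d\omega=0$$
for every such $N$. The choice $N=k_{\beta'}k_{\beta_0}(s_{\beta'}-s_{\beta_0})$ forces $s_{\beta'}=s_{\beta_0}$, and so $\beta'=\beta_0$. Therefore $\Phi_0=\{\phi_0\}$ for both distances.

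*Condition (D3).* By the linear independence just noted, $-\nabla^2\Lambda_0(\beta_0)$ is positive definite. Every $\beta'$ near $\beta_0$ is realized by a stationary law $R_{\beta'}$ on $Y^{\mathbb N}$ with finite mean of $\Psi$. In (b), use the Gaussian law. In (a), use a square root process multiplied by i.i.d. unit-mean gamma variables of suitable variance.

Differentiating $\nabla\Lambda_{R_{\beta'}}(\beta')=0$ shows that $\beta'\mapsto\nabla\Lambda_{R_{\beta'}}(\beta_0)$ has Jacobian $-\nabla^2\Lambda_0(\beta_0)$ at $\beta_0$. The inverse function theorem gives (D3).

*The unscreened algorithm.* The state kernels contract centred $L^2$ functions by $e^{-\phi_2}$ in (a) and by $\phi_2$ in (b), by their Laguerre and Hermite expansions. By the Riesz–Thorin theorem, for each $2\le p<\infty$,
$$\|\mathbb E_\phi\{\Psi(z_t)\mid\xi_s,\ s\le t-j\}-P_\phi\Psi\|_p$$
decays geometrically in $j$, uniformly in $\phi$. Decompose $\Psi(z_t)-P_\phi\Psi$ into martingale differences by lag, and apply Burkholder's inequality at each lag. This gives $\sup_\phi\|\bar\Psi-P_\phi\Psi\|_p=O(T^{-1/2})$. For $M'>\sup_\phi P_\phi\Psi$, the probability in (5) is therefore $O(T^{-p/2})$ for every $p$. ∎

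### A.8 Proof of Proposition 2

Assumption S is checked as above. With $y_0=0$,
$$\sigma_t^2=\sum_{j=0}^{t-1}\beta_3^j(\beta_1+\beta_2y_{t-1-j}).$$
Let $\tilde\sigma_t^2$ retain only the terms with $j<m$, and let $\bar\beta=\max_{\mathcal B}\beta_3<1$. Since $\ln(1+x)\le Cx^{1/4}$,
$$0\le\ln(\sigma_t^2/\tilde\sigma_t^2)\le C\sum_{j=m}^{t-1}\bar\beta^{j/4}(1+y_{t-1-j}^{1/4}).$$
Each summand of $L_a$ is uniformly Lipschitz in $\ln\sigma_t^2$. So the replacement changes $L_a$ by at most $C\bar\beta^{m/4}\sum\Psi$.

For $t>m$, the new summand is a fixed continuous function of $(y_{t-m:t},\beta)$. Every new summand is bounded in absolute value by $C_m\{1+\sum_{j=0}^m\ln(1+y_{t-j})\}$, omitting terms with nonpositive index. Since $\ln(1+y)=o(\Psi)$, truncating the summands and dropping the first $m$ of them costs at most $\eta\sum\Psi+C$. This proves (L).

For (1), note that
$$\Psi(z_t)\le C+2x_t+\ln^-x_t+(|\zeta_t|+|\ln\zeta_t^2|).$$
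By Hölder's inequality, it suffices to treat the three random terms separately. The last is i.i.d. with a finite exponential moment.

Given $x_{t-1}$, the variable $x_t$ is scaled non-central chi-squared with at least two degrees of freedom. It therefore stochastically dominates a fixed multiple of $\chi_2^2$. Hence $\mathbb E_\phi(e^{\lambda\ln^-x_t}|x_{t-1})\le C$ for $\lambda\le1/2$.

Finally, its moment generating function gives $\mathbb E_\phi(e^{sx_t}|x_{t-1})\le Ce^{\bar\rho sx_{t-1}}$ for some small $s>0$ and some $\bar\rho<1$, uniformly in $\phi$. Iterating with $\lambda=(1-\bar\rho)s$ yields
$$\mathbb E_\phi\exp\Big(\lambda\sum_{t=1}^Tx_t\Big)\le C^T\,\mathbb E_\phi e^{sx_1}.$$
The last expectation is bounded over $\Phi$ for small $s$, since $x_1$ is gamma distributed. ∎
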